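# THE QUERY COMPLEXITY OF VECTOR VARIATIONAL INEQUALITIES VIA THE WIDTHS OF THEIR SCALARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations a deterministic algorithm needs to solve a Lipschitz, not necessarily monotone, vector variational inequality on a known compact convex set in fixed dimension $n\ge2$. If the values of its set-valued scalarization have Kolmogorov widths at least $w_1\ge\dots\ge w_n$, then, for normalized data, an $\varepsilon$-solution can be found with
$$O\Big(\prod_{j<n}\frac1{w_j+\varepsilon}+\log\frac1{w_n+\varepsilon}\Big)$$
evaluations. We prove a matching lower bound on the cube when $\varepsilon$ and the widths are small, and the number of nonzero widths is less than the dimension of the dual cone. In particular, for $m$ criteria, a closed pointed cone, and cost matrices of rank uniformly at least $k\le\min\{m-1,n-2\}$, the complexity has order $\varepsilon^{-(n-1-k)}$. On the same class, every scalarization with a prescribed weight needs order $\varepsilon^{-(n-1)}$ evaluations.

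**Keywords:** Vector variational inequality; scalarization; set-valued mappings; query complexity; Kolmogorov widths; topological degree.

## 1. Introduction

Consider a nonempty closed convex set $D\subset\mathbb R^n$, a convex cone $C\ne\mathbb R^m$ in $\mathbb R^m$ with nonempty interior, and a mapping $G$ from $D$ into the $m\times n$ matrices. The *vector variational inequality* asks for $x^*\in D$ with

$$\text{(VVI)}\qquad G(x^*)(y-x^*)\notin-\operatorname{int}C\quad\forall y\in D.$$

Each nonzero weight $q$ in the dual cone $C^*$ gives a scalar variational inequality VI$_q$, with mapping $G^\top(x)q$, whose solutions solve VVI. Bianchi, Konnov and Pini [1] collect these problems into one set-valued mapping,

$$F(x)=G^\top(x)P(C^*),\qquad P(C^*)=\operatorname{conv}\{q\in C^*:\|q\|=1\}.\tag{1.1}$$

They show that VVI is equivalent to the variational inequality for $F$, and use this to treat problems whose data are known only through approximations.

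Since a single VI$_q$ already supplies a solution, one may ask whether $F$ is of any help in finding one. We answer this question for Lipschitz $G$ and compact $D$, without monotonicity, by counting the evaluations of $G$ made by deterministic algorithms. For $1\ge a_1\ge\dots\ge a_n>0$, put

$$\Phi(a)=\frac1{a_1\cdots a_{n-1}}+\log\frac1{a_n}.$$

We show that an $\varepsilon$-solution costs at most a constant times $\sup_x\Phi(a(x))$, where $a_j(x)$ is the $j$-th width of the $\varepsilon$-neighbourhood of $F(x)$, truncated at $1$ (Theorem 3.6). The first term of $\Phi$ is comparable to the reciprocal of the surface area of this neighbourhood. The shape and orientation of $F(x)$ may vary with $x$ and need not be known. The bound is sharp for small $\varepsilon$ and small widths, fewer than $\dim C^*$ of them nonzero (Theorem 4.2). For a closed pointed cone, each unit of rank of $G$, up to $\min\{m-1,n-2\}$, therefore saves exactly one power of $1/\varepsilon$ over a prescribed weight (Corollary 4.3). The constants depend on $n$, and those in the lower bounds also on $C$.

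The closest earlier results concern Brouwer fixed points, that is, the case $a_1=\dots=a_n=\varepsilon$. Hirsch, Papadimitriou and Vavasis [6] proved the first exponential lower bounds. Chen and Deng [3] determined the order $\varepsilon^{-(n-1)}$, and Chen and Teng [4] extended the lower bound to randomized algorithms. Later work treats limited adaptivity [2], faster algorithms under partial monotonicity [7], and PPAD-completeness for Lipschitz convex-valued mappings [12]. We know of no earlier query bound that uses the widths of the values. Even the special case of $n$ equations with $n$ different tolerances, which we also settle (Remark 4.4), appears to be new.

Several of our tools are classical. Bisection guided by the degree goes back to Stenger [15] and Kearfott [9]; see also [3, 5]. We use Whitney cubes [14], shifted grids as in dimension theory [11], and the normal map [13]. Hiding a path from the algorithm is the method of [6], and our adversary is a version of the separation game of [10]. The new ingredients are a labelling that works at $n$ scales simultaneously, and a layered surface that carries the hidden path.

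Section 2 fixes the model and gives two geometric lemmas. Section 3 contains the algorithm and its application to inexact data, and Section 4 the lower bounds.

## 2. Preliminary results

Throughout, $n\ge2$, $\bar B$ is the closed Euclidean unit ball, and $d_H$ is the Hausdorff distance. We write $X\lesssim Y$ if $X$ is at most $Y$ times a constant depending only on $n$. The data are normalized as follows:

**(A)** *$D\subseteq[0,1]^n$ is nonempty, closed and convex. In the operator norm, $\|G(x)\|\le1$ and $\|G(x)-G(y)\|\le\|x-y\|$ for all $x,y\in D$.*

Then $F(x)\subset\bar B$, and $F$ is 1-Lipschitz with respect to $d_H$. A point $x\in D$ is an *$\varepsilon$-solution* of VVI if, for some $f\in F(x)$,

$$\langle f,y-x\rangle\ge-\varepsilon\|y-x\|\quad\forall y\in D.\tag{2.1}$$

For $\varepsilon=0$ these are exactly the solutions of VVI [1, Proposition 2.3]. If (2.1) holds with $f=G^\top(x)q$, we call $x$ an $\varepsilon$-solution of VI$_q$.

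An algorithm knows $D$, $C$ and $\varepsilon$. A *query* returns the value of the unknown mapping at one point. Algorithms are deterministic and adaptive, and computation between queries is not counted.

The *widths* of a nonempty compact convex set $A\subset\mathbb R^n$ are

$$\omega_j(A)=\inf_E\max_{z\in A}d(z,E),\qquad j=1,\dots,n,$$

where $E$ ranges over affine subspaces of dimension $j-1$. They are nonincreasing in $j$. As functions of $A$, they are monotone, translation invariant, positively homogeneous, and 1-Lipschitz for $d_H$. Moreover, $\omega_j(A+\varepsilon\bar B)=\omega_j(A)+\varepsilon$, and the widths of an ellipsoid are its semi-axes.

Suppose that $A$ has nonempty interior. By John's theorem [8], its inscribed ellipsoid of maximal volume, $c_A+E_A$, satisfies $A\subset c_A+nE_A$. For $0<\theta\le1$, set
$$A^\theta=\theta c_A+(1-\theta)A.$$
These convex subsets of $A$ decrease as $\theta$ increases.

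**Lemma 2.1.** *Let $A,A'$ be compact convex sets with nonempty interior.*

*i. If $d_H(A,A')\le r$, then $(A')^\theta\subset A^{\theta/(n+1)}+r\bar B$.*

*ii. For each $j$ there is a $j$-dimensional linear subspace $L$ such that $z+v\in A^\theta$ whenever $\theta\le1/2$, $z\in A^{2\theta}$, $v\in L$ and $\|v\|\le\theta\omega_j(A)/n$.*

Proof: i. Take $b\in A'$ with $\|b-c_A\|\le r$. The point $b'=c_{A'}-(b-c_{A'})/n$ belongs to $A'$, and $c_{A'}=(b+nb')/(n+1)$. Hence every point of $(A')^\theta$ has the form $\theta'b+(1-\theta')b''$, with $\theta'=\theta/(n+1)$ and $b''\in A'$. Now replace $b$ by $c_A$, and $b''$ by its nearest point in $A$.

ii. Let $L$ be spanned by the $j$ longest axes of $E_A$. The corresponding semi-axes are at least $\omega_j(A)/n$, so $c_A+v/\theta\in A$. If $z=2\theta c_A+(1-2\theta)b$ with $b\in A$, then
$$z+v=\theta c_A+\theta(c_A+v/\theta)+(1-2\theta)b\in A^\theta.\qquad\square$$

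**Lemma 2.2.** *For every $M$ there is $\beta=\beta(n,M)\in(0,1)$ with the following property. Given a $j$-dimensional linear subspace $L\subseteq\mathbb R^n$ and at most $M$ linear subspaces of dimension less than $j$, some unit vector of $L$ is at distance at least $\beta$ from each of them.*

Proof: Each of the given subspaces is orthogonal to a unit vector $u\in L$. For small $\beta$, the set $\{v:|\langle v,u\rangle|<\beta\}$ has normalized measure less than $1/M$ in the unit sphere of $L$. □

## 3. A bisection method for set-valued problems

We first consider the inclusion $0\in K(x)$ under the following assumptions:

**(B)**

*i. $K$ is defined on $\mathbb R^n$, has nonempty compact convex values in $\mathbb R^n$, and is 1-Lipschitz for $d_H$;*

*ii. $\langle z,x\rangle\ge0$ whenever $x\in\partial[-1,1]^n$ and $z\in K(x)$;*

*iii. the functions $a_j(x)=\min\{1,\omega_j(K(x))\}$ satisfy $\inf a_n>0$.*

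We shall construct a single-valued mapping whose zeros of nonzero index solve the inclusion, and whose degree can be computed with few queries.

Let $\delta\in(0,1/2]$ be a constant, fixed in Lemma 3.2, and put $\rho_j=\delta a_j$. Thus $\rho_1\ge\dots\ge\rho_n$, and each $\rho_j$ is $\frac12$-Lipschitz.

For $j=0,\dots,n$, *grid $j$* consists of the closed dyadic cubes of side at most $1$, translated by $j\sqrt2\,(1,\dots,1)$. A real number has *type $j$* if it differs from $j\sqrt2$ by a dyadic rational. No number has two types.

Denote the centre and diameter of a cube $R$ by $x_R$ and $r_R$. For $j\ge1$, call a cube of grid $j$ *small* if $r_R\le\rho_j(x_R)$, and let $\mathcal W_j$ be the family of maximal small cubes. It is a locally finite tiling of $\mathbb R^n$, and

$$r_R/2\le\rho_j(x)\le3r_R\qquad(x\in R\in\mathcal W_j).\tag{3.1}$$

The first inequality holds for every small cube. The second holds because the parent of $R$ is not small.

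**Lemma 3.1.** *Let $Y$ be a point or a cube, with centre $y$ and diameter at most $\rho_j(y)$, and let $1\le i\le j$. Every $R\in\mathcal W_i$ meeting $Y$ satisfies $\rho_i(y)/4\le r_R\le3\rho_i(y)$. The number of these cubes is bounded by a constant $M_0(n)$, independent of $\delta$, and they can be listed with $\lesssim1$ queries.*

Proof: On $Y$ we have $|\rho_i-\rho_i(y)|\le\rho_i(y)/4$. Hence (3.1) gives the size bounds, and the upper one holds for every small cube of grid $i$ meeting $Y$. Only boundedly many cubes of grid $i$ in this size range meet $Y$. Query $y$ and their centres, and keep the maximal small ones. □

A *cluster* is a set of cubes that have a common point and belong to different tilings $\mathcal W_j$.

**Lemma 3.2.** *For a suitable $\delta=\delta(n)$, one can assign to every cube $R$ of every tiling a point $z_R\in K(x_R)$, computable with $\lesssim1$ queries, so that the labels $y_R=z_R/r_R$ satisfy*

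$$d\big(0,\operatorname{conv}\{y_R:R\in\mathcal S\}\big)\ge2\quad\text{for every nonempty cluster }\mathcal S.\tag{3.2}$$

Proof: Take $\beta$ from Lemma 2.2 with $M=(M_0+1)^n$, and set
$$T_j=6(12/\beta)^{n-j},\qquad\theta_j=(2n+2)^{-j},\qquad\delta=\theta_n/(nT_0).$$
By induction on $j$, we choose $z_R\in K(x_R)^{\theta_j}$ for $R\in\mathcal W_j$ so that (3.2) holds, with $T_j$ in place of $2$, for clusters in $\mathcal W_1\cup\dots\cup\mathcal W_j$.

Fix $R\in\mathcal W_j$, and write $A=K(x_R)$ and $T=T_{j-1}$. Let $z_0$ be the point of $A^{2\theta_j}$ nearest to the origin, and put $y_0=z_0/r_R$. Consider the clusters $\mathcal S$ in the earlier tilings for which $\mathcal S\cup\{R\}$ is a cluster. There are at most $M$ of them, counting the empty one. Below, $\sigma$ denotes a convex combination of the labels of one nonempty such cluster, so $\|\sigma\|\ge T\ge6$.

*Case 1: $\|y_0\|\ge\beta T/6$.* Set $z_R=z_0$. For $R'\in\mathcal S$, Lemma 3.1 gives $r_R\le4r_{R'}$, so $\|x_R-x_{R'}\|\le3r_{R'}$. Since $\theta_{j-1}/(n+1)=2\theta_j$, Lemma 2.1-i places $z_{R'}$ within $3r_{R'}$ of $A^{2\theta_j}$. On the latter set, $\langle\cdot,z_0\rangle\ge0$. Therefore
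$$\langle\sigma,y_0\rangle\ge-3\|y_0\|\ge-\tfrac12\|\sigma\|\|y_0\|,$$
and, for $t\in[0,1]$,
$$\|(1-t)\sigma+ty_0\|\ge\tfrac12\big((1-t)\|\sigma\|+t\|y_0\|\big)\ge\beta T/12=T_j.$$

*Case 2: $\|y_0\|<\beta T/6$.* Let $L$ be the subspace of Lemma 2.1-ii. By Lemma 2.2, choose a unit vector $v\in L$ at distance at least $\beta$ from the linear span of the labels of each $\mathcal S$. Set $z_R=z_0+Tr_Rv$. This point belongs to $A^{\theta_j}$, since
$$Tr_R\le T_0\delta\omega_j(A)\le\theta_j\omega_j(A)/n.$$
For $t\in[0,1]$ we have
$$\|(1-t)\sigma+tTv\|\ge\max\{t\beta T,(1-2t)T\}\ge\beta T/3,$$
and so $\|(1-t)\sigma+ty_R\|\ge\beta T/6\ge T_j$.

In both cases $\|y_R\|\ge T_j$ as well, which completes the induction.

Make all choices by fixed rules. Then $z_R$ depends only on $K(x_R)$ and on the boundedly many earlier cubes meeting $R$, together with their labels. The recursion has depth at most $n$, so Lemma 3.1 gives the bound on queries. □

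Put $\lambda_R(x)=d(x,\mathbb R^n\setminus R)$ and, summing over all tilings, define the continuous functions
$$\varphi=\sum_R\lambda_Ry_R,\qquad\Lambda=\sum_R\lambda_R.$$
The cubes with $\lambda_R(x)>0$ form a cluster, so

$$\|\varphi(x)\|\ge2\Lambda(x).\tag{3.3}$$

**Lemma 3.3.** *i. The zero set of $\varphi$ is locally finite, and no zero has a dyadic coordinate.*

*ii. The degree of $\varphi$ on $[-1,1]^n$ is $1$.*

*iii. If $x^*$ is a zero of nonzero index, then $\frac13\rho_n(x^*)\bar B\subset K(x^*)$.*

Proof: i. By (3.3), a zero lies on the boundary of a cube of each tiling. Its $n$ coordinates therefore have the types $1,\dots,n$, in some order. Local finiteness follows from that of the tilings.

For the other assertions, note that $d(z_R,K(x))\le r_R/2$ whenever $x\in R$.

ii. On the boundary of the cube, **B**-ii gives
$$\langle x/\|x\|,\varphi(x)\rangle\ge-\Lambda(x)/2>-\|\varphi(x)\|.$$
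Thus the linear homotopy from $\varphi$ to the identity has no zero there.

iii. Otherwise there is a unit vector $\nu$ with $\langle\nu,z\rangle\ge-\rho_n(x^*)/3$ on $K(x^*)$. By (3.1), $\langle\nu,y_R\rangle\ge-3/2$ for all cubes containing $x^*$. Only these cubes contribute near $x^*$. Hence, on a small sphere around $x^*$,
$$\langle\nu,\varphi\rangle\ge-\tfrac32\Lambda>-\|\varphi\|.$$
So $\varphi/\|\varphi\|$ omits the value $-\nu$, and the index is zero. □

The next lemma is the source of the saving: the finer tilings are needed only on the boundaries of the coarser ones. For $1\le j\le n$, a *$j$-piece* is a nonempty closed axis-parallel box on which $j$ of the coordinates are constant, with values of types $0,\dots,j-1$, respectively.

**Lemma 3.4.** *Let $Y$ be a $j$-piece of diameter at most $\ell$, where $\ell>0$. One can cover $Y$ by the interiors of cubes from $\mathcal W_j\cup\dots\cup\mathcal W_n$ so that the number of cubes, and the number of queries used to find them, are*
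$$\lesssim\ \sup_{x\in Y}\prod_{i=j}^{n-1}\Big(1+\frac{\ell}{\rho_i(x)}\Big).$$

Proof: We use downward induction on $j$. An $n$-piece is a point with no coordinate of type $n$. It is interior to a cube of $\mathcal W_n$, which Lemma 3.1 finds.

Let $j<n$. Cover $Y$ by closed cubes $R\in\mathcal W_j$, applying Lemma 3.1 repeatedly at a point not yet covered. Put $\ell_R=\min\{\ell,r_R\}$.

The $j$ constant coordinates define an $(n-j)$-dimensional affine subspace $E$. None of them has type $j$, so $E$ passes through the interior of each chosen cube. The sections $R\cap E$ are thus nonoverlapping $(n-j)$-cubes. Each contains a cube of side $\ell_R/\sqrt n$ that meets $Y$. Comparing volumes gives

$$\sum_R\ell_R^{\,n-j}\lesssim\ell^{\,n-j}.\tag{3.4}$$

The set $Y\cap\partial R$ is a union of at most $2n$ $(j+1)$-pieces of diameter at most $\ell_R$. By induction, these pieces and $R$ itself together cost
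$$\lesssim\ \sup_{x\in Y\cap R}\prod_{i=j}^{n-1}\Big(1+\frac{\ell_R}{\rho_i(x)}\Big).$$
For $x\in R$ and $i\ge j$,
$$1+\frac{\ell_R}{\rho_i(x)}\le4\,\frac{\ell_R}{\ell}\Big(1+\frac{\ell}{\rho_i(x)}\Big).$$
This is clear if $\ell_R=\ell$, and follows from $\rho_i(x)\le3r_R$ if $\ell_R=r_R$. Multiply these $n-j$ inequalities and sum over $R$, using (3.4). □

**Theorem 3.5.** *There is an algorithm which, for every $K$ satisfying **B**, makes $\lesssim\sup_x\Phi(a(x))$ queries and returns a point $x^*$ with $\frac\delta3a_n(x^*)\bar B\subset K(x^*)$. In particular, $0\in K(x^*)$.*

Proof: Put $\Psi=\sup_x(a_1(x)\cdots a_{n-1}(x))^{-1}$. Let $Q$ be a cube of grid $0$, of side $\ell$. Its facets are 1-pieces. By Lemma 3.4, we can cover $\partial Q$ by the interiors of a family $\mathcal A$ of cubes, at a cost
$$\lesssim\ \sup_x\prod_{i<n}\big(1+\ell/a_i(x)\big)\lesssim1+\ell\Psi.$$
Their labels can be computed at a cost of the same order.

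By (3.2), the linear homotopy between $\varphi$ and the known mapping $\sum_{R\in\mathcal A}\lambda_Ry_R$ has no zero on $\partial Q$. We have therefore determined the degree of $\varphi$ on $Q$.

By Lemma 3.3 and additivity, one of the $2^n$ unit cubes in $[-1,1]^n$ has nonzero degree. Starting with it, repeatedly pass to a dyadic child of nonzero degree. Stop when the current cube $Q$ satisfies $r_Q\le\rho_n(x_Q)$. There are $\lesssim1+\log(1/\inf a_n)$ steps, and the sides form a geometric sequence. The total cost is thus $\lesssim\Psi+\log(1/\inf a_n)$.

Finally, Lemmas 3.1 and 3.2 determine $\varphi$ on the whole of $Q$ with $\lesssim1$ further queries. Return a zero of nonzero index in $Q$, and apply Lemma 3.3-iii. □

We now return to VVI.

**Theorem 3.6.** *Let **A** hold and let $0\le\varepsilon\le1$. Put $a_j(x)=\min\{1,\omega_j(F(x))+\varepsilon\}$, and suppose that $\inf_Da_n>0$. Then an $\varepsilon$-solution of VVI can be found with*
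$$\lesssim\ \sup_{x\in D}\Phi(a(x))$$
*evaluations of $G$. The algorithm needs no prior information on the widths, and the constant is independent of $m$, $C$ and $D$.*

Proof: Let $\pi$ be the projection onto $D$, let $b=\sqrt n+2$, and set

$$K(x)=\frac1{2b}\big(F(\pi(bx))+bx-\pi(bx)+\varepsilon\bar B\big).\tag{3.5}$$

Both $\pi$ and $I-\pi$ are nonexpansive, so $K$ is 1-Lipschitz. The choice of $b$ gives **B**-ii. The widths of $K(x)$ are $(\omega_j(F(\pi(bx)))+\varepsilon)/(2b)$, and one evaluation of $G$ determines $K(x)$. Theorem 3.5 thus yields $x^*$ with $0\in K(x^*)$ at the stated cost. Since $bx^*-\pi(bx^*)$ is normal to $D$ at $\pi(bx^*)$, this last point satisfies (2.1). □

The ball in Theorem 3.5 lets us apply the method to approximations of the cost mapping and of the cone, as considered in [1].

**Corollary 3.7.** *In the setting of Theorem 3.6, let $F^k$ be defined by (1.1) from a cone $C_k$ and a mapping $G^k$ satisfying **A** on $D$. There is $c=c(n)>0$ such that, whenever*
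$$\sup_{x\in D}d_H(F^k(x),F(x))\le c\inf_Da_n,$$
*the algorithm applied to $(G^k,C_k)$ returns an $\varepsilon$-solution of the limit problem, at a cost of the same order.*

Proof: For $c\le1/2$, the functions $a_j$ of the approximate problem are at least half of the original ones. Let $K^k$ be given by (3.5) with $F^k$ in place of $F$. At the output, $K^k(x^*)$ contains a ball around $0$ of radius $\gtrsim\inf a_n$. For small $c$, this radius exceeds $d_H(K^k(x^*),K(x^*))$. The support function of $K(x^*)$ is then nonnegative, so $0\in K(x^*)$. □

In particular, suppose that $\inf_D\omega_n(F(x))>0$ and that $F^k\to F$ uniformly. Taking $\varepsilon=0$, all sufficiently late approximations yield *exact* solutions of the limit problem, with a bounded number of evaluations each.

## 4. Lower bound results

We begin with a system of equations having a separate tolerance for each component.

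**Proposition 4.1.** *There is $c_0=c_0(n)>0$ with the following property. Let $c_0\ge a_1\ge\dots\ge a_n>0$, and consider the 1-Lipschitz mappings $g:[0,1]^n\to\mathbb R^n$ such that, for every $i$,*

$$g_i<-a_i\ \text{ on }\{x_i=0\},\qquad g_i>a_i\ \text{ on }\{x_i=1\}.\tag{4.1}$$

*Every algorithm that finds a point with $|g_i(x)|\le a_i$ for all $i$ makes $\gtrsim\Phi(a)$ queries in the worst case.*

Proof: For the logarithmic term, take $g_i=x_i-\frac12$ for $i<n$. Let $g_n$ be $x_n-\tau$ truncated to $[-2a_n,2a_n]$, where $\tau$ ranges over the positive multiples of $5a_n$ below $1-2a_n$. These instances have disjoint solution sets, and each query has at most three possible answers. Hence $\gtrsim\log(1/a_n)$ queries are needed.

For the product term, put $k=n-2$. Let $N_1,\dots,N_{n-1}$ be powers of $3$ with $N_1\ge9$ and $N_{j+1}\ge9N_j$. Write $N=N_{n-1}$ and $H=N_1\cdots N_{n-1}$. We construct mappings on a fixed box, with Lipschitz constant $\lesssim1$, for which (4.1) holds and $\gtrsim H$ queries are needed when the tolerances are

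$$\frac1{2N_1},\ \dots,\ \frac1{2N_k},\ \frac1{2N},\ \frac1{2N}.\tag{4.2}$$

This suffices. Rescale the box to the unit cube, and divide the mappings by a constant $L=L(n)$ to make them 1-Lipschitz. Take $N_j$ to be $9^j$ times the largest power of $3$ not exceeding $(2\cdot9^nLa_j)^{-1}$. For small $c_0$ this is admissible, and $La_j\le1/(2N_j)$ and $N_j\gtrsim1/a_j$.

The first $k$ components of $g$ will confine the solutions to a stack of planar sheets joined by necks. The last two will encode a path on this surface.

*Step 1: sheets and windows.* Divide the rectangle $\Pi=[0,1]\times[0,3k+1]$ into square *cells* of side $1/N$. Band $0$ of $\Pi$ has vertical range $[0,1]$. For $1\le j\le k$, band $j$ has vertical range $[3j-2,3j+1]$.

For each such $j$, divide $[0,1]$ into $N_j$ equal intervals, and each interval into thirds. The part of band $j$ over a left third is an *even window of level $j$*. The part over a right third is an *odd window*. The *core* of a window is its middle third in both directions. Windows and cores are unions of cells.

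Let $\Pi'$ be a fixed square, concentric with $\Pi$, containing all points within distance $2$ of $\Pi$. We count the *exterior* $\Pi'\setminus\operatorname{int}\Pi$ as an additional even window of every level. Its core consists of its points at distance at least $1$ from $\Pi$.

A *sheet* is an index $s\in\prod_{j\le k}\{1,\dots,N_j\}$. For $k=0$ there is a single sheet. If $s_j=i<N_j$, the sheets $s$ and $s+e_j$ *share* all windows of level $j$ with the parity of $i$. A sheet shares each window inside $\Pi$ with at most one other sheet. Since the $N_j$ are odd, every sheet except $\mathbf1=(1,\dots,1)$ shares the exterior.

*Step 2: from planar mappings to $g$.* Suppose that we have mappings $f_s$ from $\Pi'$ to the closed unit disc in $\mathbb R^2=\mathbb C$, such that:

- their Lipschitz constants are $\lesssim N$;
- on $\partial\Pi'$ they equal the radial unit field from the centre of $\Pi'$;
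- $f_s=f_{s'}$ on every window shared by $s$ and $s'$.

Let $\chi_{j,i}(p)=\max\{0,1-9N_jd(p,U_{j,i})\}$, where $U_{j,i}$ is the union of the cores of level $j$ with the parity of $i$. This function is positive only in the corresponding windows, and it vanishes on the cores of level $j$ of the other parity.

Define $v_j(\tau,p)$, for $0\le\tau\le N_j$, by linear interpolation of
$$v_j(0,p)=-1,\qquad v_j(N_j,p)=1,\qquad v_j(i,p)=(-1)^{i+1}\big(1-2\chi_{j,i}(p)\big)\quad(0<i<N_j).$$
Choose a 4-Lipschitz partition of unity $\psi_{j,1},\dots,\psi_{j,N_j}$ on $[0,N_j]$, with $\psi_{j,i}$ positive on $[i-1,i]$ and zero outside $(i-\frac98,i+\frac18)$. On $[0,1]^k\times\Pi'$, put
$$g_j(t,p)=\frac{v_j(N_jt_j,p)}{N_j}\quad(j\le k),$$
$$(g_{n-1},g_n)(t,p)=\frac1N\sum_s\Big(\prod_{j\le k}\psi_{j,s_j}(N_jt_j)\Big)f_s(p).$$
The Lipschitz constant of $g$ is $\lesssim1$, and (4.1) holds on this box with the tolerances (4.2).

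Let $(t,p)$ be a solution. Fix a sheet $s$ with $s_j-1\le N_jt_j\le s_j$ for all $j$. We claim that

$$|f_s(p)|<1,\quad\text{and $p$ lies in no core of a window shared by $s$.}\tag{4.3}$$

Indeed, if $p$ were in such a core, of level $j$, then $v_j(\cdot,p)$ would be constantly $1$ or constantly $-1$ on $[s_j-1,s_j]$. This contradicts $|v_j|\le1/2$.

Next, suppose that $\psi_{j,i}$ and $\psi_{j,i+1}$ are both positive at $N_jt_j$. Then $|N_jt_j-i|<1/8$, and $\chi_{j,i}(p)=0$ would give $|v_j|\ge3/4$. So $p$ lies in a window shared by the sheets with $j$-th indices $i$ and $i+1$, whatever their common remaining indices. All the values $f_{s'}(p)$ with positive weight therefore coincide with $f_s(p)$. Thus $|f_s(p)|=N\|(g_{n-1},g_n)\|\le1/\sqrt2$, which proves (4.3).

*Step 3: from a path to the planar mappings.* Define a graph $\Gamma$ whose vertices are the pairs $(c,s)$, where $c$ is a cell not contained in a window. Join adjacent cells in the same sheet.

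Add a *link* for each window in $\Pi$ shared by sheets $s,s'$, and for each row of cells through its core. The link joins $(c,s)$ to $(c,s')$, where $c$ is the cell in that row adjacent to the window on the side of the middle third.

Let $o=(c_0,\mathbf1)$, where $c_0$ is the bottom left cell. The unknown object is a simple path from a vertex $v^*$ to $o$, carrying a unit flow.

This flow induces, in each sheet, an antisymmetric flow $u_s$ across the sides of the cells. Put $\varsigma(s)=(-1)^{\sum_j(s_j-1)}$.

- For an edge within sheet $s$, use its flow multiplied by $\varsigma(s)$.
- If a link carries flow $u$ from $(c,s)$ to $(c,s')$, send $\varsigma(s)u=\varsigma(s')(-u)$ along the row from $c$ to the first core cell, in both sheets.
- In sheet $\mathbf1$, send one unit out of $\Pi$ through the bottom side of $c_0$.

All other sides carry zero. The flows of two sheets agree on the sides of all cells in a window that they share. Apart from cells in shared cores, the only cell with nonzero net outflow is the one corresponding to $v^*$.

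Set $f_s=1$ at the corners of the cells. Along a side of a cell, traversed counterclockwise, let $f_s$ run uniformly around the unit circle as many times, with sign, as the outflow through that side. If the net outflow of the cell is zero, extend $f_s$ over it with modulus $1$. Otherwise extend it with modulus at most $1$. Use one fixed Lipschitz extension for each of the finitely many patterns of side flows. The Lipschitz constants are then $\lesssim N$.

On the exterior, use a common fixed function for all $s\ne\mathbf1$. It equals $1$ within distance $1$ of $\Pi$ and is radial on $\partial\Pi'$.

The mapping $f_{\mathbf1}$ has winding number one on $\partial\Pi$. There it equals the radial unit field rotated by a real angle, which is $\lesssim1$ in size and has Lipschitz constant $\lesssim N$. Extend the angle to the exterior with the same bounds, making it zero on $\partial\Pi'$. This extends $f_{\mathbf1}$ with modulus $1$.

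All requirements of Step 2 now hold. One value of $g$ is determined by the flow on at most $4\cdot2^k=2^n$ edges of $\Gamma$. By (4.3), a solution identifies a list of at most four vertices that contains $v^*$.

*Step 4: a large component.* Call a column of cells *free* if it lies over a middle third at every level. There are $3^{-k}N$ free columns. A *post* is a free column in one sheet, viewed as a path in $\Gamma$. The $3^{-k}H$ posts are indexed by $n-1$ coordinates: the column and $s_1,\dots,s_k$.

A *connector of type $0$* is a row of band $0$ in one sheet. To obtain a *connector of type $j\ge1$*, fix an interval of level $j$, a core row of band $j$, and all the indices $s_i$ with $i\ne j$. Take the part of this row over the middle third of the interval, in all $N_j$ sheets, together with the links at its ends. This is a connected subgraph.

Each edge belongs to at most one post or connector, and each connector meets at most $N$ posts. Each post meets exactly $N$ connectors of each type. Each of these meets every post that differs from the given one only in the corresponding coordinate.

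Choose two posts independently and uniformly. Join them by changing their coordinates one at a time, using at each step a uniformly chosen connector from the $N$ available. Each of the $n$ posts on this route is uniformly distributed. Hence a given post or connector, and so a given edge, is used with probability at most $n3^k/H$.

Delete fewer than $H/(2n3^k)$ edges. The route then survives with probability greater than $1/2$. If $p_i$ is the fraction of posts lying entirely in the $i$-th remaining component, then $\sum p_i^2>1/2$, so some $p_i>1/2$. Call this component *large*. It is unique, and it can only shrink under further deletions within the stated limit. Initially it contains $o$.

*Step 5: the adversary.* Delete each edge when its flow is first requested. We maintain a simple path from a vertex $v$ to $o$, consistent with all answers, such that $v$ is its only vertex in the large component. Initially $v=o$.

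If $v$ remains in the large component after a deletion, keep the path. Otherwise the deleted edge was a bridge of the old large component. Prolong the path backwards from $v$, through the part being cut off and across this bridge. In either case, answer according to the current path. Only previously unqueried edges are added, so earlier answers remain valid.

After fewer than $H/(2^{n+1}n3^k)$ evaluations of $g$, the path can still be prolonged to any vertex of the large component without changing an answer. This component has at least $N>4$ vertices. By Step 3, the output of the algorithm is wrong for one of these choices. □

We can now compare VVI with its scalarizations. Let $d$ be the dimension of the linear span of $C^*$.

**Theorem 4.2.** *Let $D=[0,1]^n$. There is $c=c(n,C)>0$ with the following property. Suppose that*
$$c\ge w_1\ge\dots\ge w_n\ge0,\qquad w_j=0\ \text{ for }j\ge d,\qquad0\le\varepsilon\le c,\qquad w_n+\varepsilon>0.$$
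*Consider the mappings $G$ satisfying **A** and $\omega_j(F(x))\ge w_j$ for all $x$ and $j$. On this class:*

*i. the optimal worst-case number of queries for an $\varepsilon$-solution of VVI lies between $c\,\Phi(w_1+\varepsilon,\dots,w_n+\varepsilon)$ and $c^{-1}\Phi(w_1+\varepsilon,\dots,w_n+\varepsilon)$;*

*ii. for every prescribed $\bar q\in P(C^*)$ and $\varepsilon>0$, finding an $\varepsilon$-solution of VI$_{\bar q}$ requires at least $c\,\varepsilon^{-(n-1)}$ queries.*

Proof: The upper bound follows from Theorem 3.6.

For the lower bounds, fix $\bar q\in P(C^*)$ and a unit vector $e\in\operatorname{int}C$. Then $\gamma=\min\{\langle e,q\rangle:q\in P(C^*)\}>0$. If $d\ge2$, the set $P(C^*)$ contains a relatively open part of the unit sphere of $\operatorname{span}C^*$. It therefore contains a ball of that subspace, of some radius $\rho\le1$. If $d=1$, put $\rho=1$.

Let $b_1,\dots,b_{d-1}$ be an orthonormal basis of $e^\perp\cap\operatorname{span}C^*$. Define a linear mapping $A:\mathbb R^m\to\mathbb R^n$ by
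$$(Aq)_i=\frac{w_i}{\rho}\Big\langle b_i,\ q-\frac{\langle e,q\rangle}{\langle e,\bar q\rangle}\bar q\Big\rangle\quad(i<d),\qquad(Aq)_i=0\quad(i\ge d).$$
Then $A\bar q=0$, and $|(Aq)_i|\le2w_i/(\rho\gamma)$ when $\|q\|\le1$.

Put $\kappa=4\sqrt n/(\rho\gamma^2)$, and take $g$ as in Proposition 4.1 with $a_i=\kappa(w_i+\varepsilon)$. By the Poincaré–Miranda theorem $g$ has a zero, so $\|g\|\le\sqrt n$. Define

$$G^\top(x)q=\frac{\langle e,q\rangle}{2\sqrt n}\,g(x)+Aq.\tag{4.4}$$

For small $c$, this mapping satisfies **A**. Moreover, $G^\top(x)b_i=(w_i/\rho)e_i$ for $i\le\min\{d-1,n\}$. Thus $F(x)$ contains an ellipsoid with semi-axes $w_i$, and $G$ belongs to the class.

At an $\varepsilon$-solution, (2.1) gives $f_i\ge-\varepsilon$ if $x_i<1$, and $f_i\le\varepsilon$ if $x_i>0$. By (4.4), these imply $g_i(x)\ge-a_i$ and $g_i(x)\le a_i$, respectively. In view of (4.1), $x$ is an interior point and $|g_i(x)|\le a_i$ for all $i$. One query to $g$ simulates one query to $G$, so Proposition 4.1 proves i.

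For ii, take $a_i=\kappa\varepsilon$ for all $i$ instead. Since $A\bar q=0$, the same argument applies to VI$_{\bar q}$. □

Denote by $\sigma_k$ the $k$-th largest singular value. Note that $G(x)$ has rank at most $m-1$ at any solution in the interior of $D$.

**Corollary 4.3.** *Let $C$ be closed and pointed, let $D=[0,1]^n$, and let $1\le k\le\min\{m-1,n\}$. Fix a sufficiently small $\alpha>0$, and consider the mappings satisfying **A** and $\sigma_k(G(x))\ge\alpha$ on $D$. As $\varepsilon\to0$, the query complexity of finding an $\varepsilon$-solution of VVI is*
$$\Theta\big(\varepsilon^{-(n-1-k)}\big)\ \text{ if }k\le n-2,\qquad\Theta\big(\log(1/\varepsilon)\big)\ \text{ if }k=n-1.$$
*If $k=n$, a bounded number of queries gives an exact solution. In all three cases, VI$_{\bar q}$ requires $\Omega(\varepsilon^{-(n-1)})$ queries for every prescribed $\bar q\in P(C^*)$. The constants depend on $n$, $C$ and $\alpha$.*

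Proof: Here $d=m\ge2$, so $P(C^*)$ contains a ball of $\mathbb R^m$ of radius $\rho$. Hence $\omega_j(F(x))\ge\rho\alpha$ for $j\le k$, and Theorem 3.6 gives the upper bounds. For the lower bounds, use (4.4) with $w_1=\dots=w_k=\alpha$ and all other $w_j$ equal to zero. These mappings satisfy $\sigma_k(G(x))\ge\alpha/\rho\ge\alpha$. □

**Remark 4.4.** The bound of Proposition 4.1 is also sharp. The proof of Theorem 3.6 uses only that $F$ is 1-Lipschitz, with compact convex values in $\bar B$. Apply it with $\varepsilon=0$ and $D=[0,1]^n$ to $F=(g+E)/(\sqrt n+1)$, where $E$ is the ellipsoid with semi-axes $a_i$ along the coordinate axes. By (4.1), every solution is interior, and hence satisfies $|g_i(x)|\le a_i$ for all $i$. The Poincaré–Miranda problem (4.1) with tolerances $c_0\ge a_1\ge\dots\ge a_n>0$ therefore has deterministic query complexity of order exactly $\Phi(a)$. For equal tolerances this is the order found by Chen and Deng [3].
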